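\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}

\title{Counting Collisions: A Short Proof of the Expressive Power of Distance Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) are widely used to represent nodes, links and larger node sets, but message passing alone cannot tell the nodes of a regular graph apart. Li, Wang, Wang and Leskovec proved that Distance Encoding (DE) removes this obstacle. Given distances to the target set as features, a GNN with $\lceil(\frac12+\epsilon)\log_{r-1}n\rceil$ layers separates node sets in two independent random $r$-regular graphs with probability $1-o(n^{-1})$, for $3\le r<(2\log n)^{1/2}$. Here we give a short proof of the full theorem. The output of the network determines how many collisions a breadth-first search has met at certain times. We bound the probability of any prescribed collision counts by a product of Poisson probabilities. This one inequality replaces both the probabilistic expansion lemma and the analysis of edge configurations in the original proof. The argument treats all fixed set sizes at once and gives failure probability $O(n^{-1.1})$.
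\end{abstract}

\section{Introduction}

Node classification, link prediction and motif prediction all require a representation of a small set $S$ of nodes in a graph. Message-passing GNNs compute such representations, but they are no stronger than the 1-Weisfeiler-Lehman test~\cite{xu,morris}. On a regular graph without attributes, they give the same output for all node sets of the same size.

Li, Wang, Wang and Leskovec~\cite{li} proposed to give each node its distances to $S$ as an extra feature, and called the resulting model DE-GNN. Their main theorem~\cite[Theorem 3.3]{li} says that this model separates node sets in almost all sparse regular graphs with about $\frac12\log_{r-1}n$ layers. Their proof first reduces to $|S|=1$. It then uses three tail estimates and an induction to show that the spheres around the target node expand with high probability. Finally, it finds the most likely configuration of edges between two consecutive spheres, and bounds its probability by an expansion around the mode.

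Here we show that this work can be avoided by \emph{fixing the output first}. A value of the output prescribes times $t_1\le\dots\le t_K$, and it prescribes how many steps of a breadth-first search from $S$ have failed to find a new node by each of these times. We call such steps collisions. The times are now constants, so we need not follow the random sizes of the spheres. Moreover, the chance of a collision at a given step hardly depends on the past. Multiplying these chances gives a product of Poisson probabilities. If the prescribed counts are large, they lie in a Poisson tail. If they are small, a deterministic count forces the $t_k$ to grow geometrically, so the last few Poisson laws have large means and no likely value.

We keep the degree range, the number of layers and the set sizes of~\cite{li}. The only result about random graphs that we quote is the classical estimate for the probability that a random pairing is simple, which the original proof also quotes.

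\section{Preliminaries}

Throughout, $V=[n]$, logarithms are natural, and $rn$ is even. As in~\cite{li}, the size $p$ of the target set and the number $\epsilon>0$ are constants. Asymptotic notation refers to $n\to\infty$, and its constants depend only on $p$ and $\epsilon$.

\subsection{DE-GNN for Structural Representation Learning}

A graph on $V$ has adjacency matrix $A$, neighborhoods $\mathcal N_u$, node attributes $\bA_{uu}$ and edge attributes $\bA_{uw}$. The attributes may be constant, which is the hardest case, or any other fixed function of $A$. We write $\SPD(u,v)$ for the shortest-path distance, with $\SPD(v,v)=0$. The next two definitions come from~\cite{li}.

\begin{definition}
Let $S\subseteq V$ with $|S|=p$, and let $\zeta(u|v)$ be an encoding of node pairs. A \emph{DE-GNN-$p$} with $L$ layers computes
\begin{align*}
h_u^{(0)}&=\bA_{uu}\oplus\AGG\big(\{\zeta(u|v)\}_{v\in S}\big),\\
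h_u^{(l+1)}&=f_1\big(h_u^{(l)},\AGG(\{f_2(h_w^{(l)},\bA_{uw})\}_{w\in\mathcal N_u})\big),\qquad 0\le l<L,
\end{align*}
and outputs $\Gamma(S,\bA)=\AGG(\{h_v^{(L)}\}_{v\in S})$. Here $\oplus$ is concatenation, $f_1,f_2$ are neural networks, and each $\AGG$ is a function of a multiset.
\end{definition}

\begin{definition}
The network is \emph{proper} if $f_1$, $f_2$ and all the $\AGG$s are injective, and $\zeta(u|v)$ is either $\SPD(u,v)$ or an injective function of the landing probabilities $((W^k)_{uv})_{k\ge0}$, where $W$ is the random walk matrix.
\end{definition}

In both cases $\zeta(u|v)$ determines $\SPD(u,v)$, which is the least $k$ with $(W^k)_{uv}>0$. Proper networks exist. For given $n$ and $L$, every map receives only finitely many inputs, a feed-forward network can send these to distinct one-hot vectors, and a sum of one-hot vectors determines the multiset of its terms.

\subsection{The Configuration Model and Breadth-First Search}

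In the \emph{configuration model}~\cite{bol80}, each node has $r$ stubs, and a uniformly random pairing of the $rn$ stubs gives the edges of a multigraph. Every simple $r$-regular graph arises from $(r!)^n$ pairings, so conditioning on simplicity gives a uniform $r$-regular graph. For $r=o(\sqrt n)$, the multigraph is simple with probability $\exp(-(r^2-1)/4+O(r^3/n))$~\cite{mw}. In particular,
\begin{equation}\label{eq:simple}
\PP(\text{simple})=\Omega(n^{-1/2})\qquad\text{for }3\le r<(2\log n)^{1/2}.
\end{equation}

We reveal the pairing by a breadth-first search from $S$. A node is \emph{reached} if it lies in $S$ or has a stub in a revealed pair. A stub is \emph{open} if its node is reached and its partner is not yet revealed. Each \emph{step} takes an open stub of the earliest reached node that has one, with ties broken by a fixed rule, and reveals its partner. Given the past, this partner is uniform among the other stubs outside the revealed pairs. The search stops when no stub is open.

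A step is a \emph{collision} if the partner was itself open. Every other step reaches exactly one new node. So after $t$ steps of which $c$ were collisions, there are
\begin{equation}\label{eq:open}
p+t-c\ \text{ reached nodes}\qquad\text{and}\qquad r(p+t-c)-2t\ \text{ open stubs}.
\end{equation}

\section{Collision Profiles and Their Power}

\subsection{Collision Profiles}

\begin{definition}
Let $B_k$ be the set of nodes within distance $k$ of $S$. Put $t_0=c_0=0$ and, for $k\ge1$,
\[
t_k=\#\{\text{edges with an end in }B_{k-1}\},\qquad c_k=p+t_k-|B_k|.
\]
The \emph{profile} of depth $K$ is the list $(t_k,c_k)_{k\le K}$.
\end{definition}

The first $t_k$ steps of the search reveal exactly the edges with an end in $B_{k-1}$, and the reached set is then $B_k$. By Eq.~\eqref{eq:open}, \emph{$c_k$ is the number of collisions in the first $t_k$ steps}. The following lemma, proved in Appendix~\ref{app:read}, is all that we need to know about the network.

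\begin{lemma}\label{lem:read}
For a proper DE-GNN-$p$ with $L$ layers on simple graphs, the output determines the profile of every depth $K<L$.
\end{lemma}

By Eq.~\eqref{eq:open}, if no collision has happened yet, step $t$ is a collision with probability
\[
q_t=\frac{r(p+t-1)-2t+1}{rn-2t+1}.
\]
For $r\ge 3$ and $1\le t\le n/2$, the numerator lies in $[rt/3,\,rpt]$ and the denominator in $[rn/2,\,rn]$. Hence
\begin{equation}\label{eq:q}
\frac{t}{3n}\le q_t\le\frac{2pt}{n}.
\end{equation}
Write $\Po(\lambda,j)=e^{-\lambda}\lambda^j/j!$. The key inequality is the following, proved in Appendix~\ref{app:poisson}.

\begin{lemma}\label{lem:poisson}
Fix integers $0=t_0\le\dots\le t_m\le n/2$ and $0=c_0\le\dots\le c_m$. In the configuration model, the probability that the search makes at least $t_m$ steps and has exactly $c_k$ collisions in its first $t_k$ steps, for every $k\le m$, is at most
\[
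e^{4pc_mt_m/n}\prod_{k=1}^m\Po(\lambda_k,\,c_k-c_{k-1}),\qquad\text{where }\lambda_k=\sum_{t_{k-1}<t\le t_k}q_t.
\]
\end{lemma}

\subsection{The Expressive Power of DE-GNN}

The two lemmas give the main theorem of~\cite{li}, with an explicit error term. The proof is in Appendix~\ref{app:power}.

\begin{theorem}\label{thm:power}
Fix $p\ge1$ and $\epsilon>0$, and let $3\le r<(2\log n)^{1/2}$. Let $S^{(1)},S^{(2)}\subseteq V$ have size $p$, and let $A^{(1)},A^{(2)}$ be independent uniform $r$-regular graphs on $V$. Then every proper DE-GNN-$p$ with
\[
L=\Big\lceil\Big(\frac12+\epsilon\Big)\frac{\log n}{\log(r-1)}\Big\rceil
\]
layers, and in particular one that uses SPD as its encoding, satisfies
\[
\PP\big(\Gamma(S^{(1)},\bA^{(1)})=\Gamma(S^{(2)},\bA^{(2)})\big)=O(n^{-1.1})=o(n^{-1}).
\]
\end{theorem}

\begin{remark}
The proof uses only the randomness of $A^{(2)}$. The same bound holds for every fixed $r$-regular graph $A^{(1)}$.
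\end{remark}

As in~\cite{li}, a statement about entire graphs follows. If the multisets $\{\Gamma(\{v\},\bA^{(i)})\}_{v\in V}$ agree for $i=1,2$, then node $1$ of the first graph has the same representation as one of the $n$ nodes of the second. A union bound gives the next result.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:power}, a proper DE-GNN-$1$ followed by injective pooling over all nodes separates the two graphs with probability $1-O(n^{-0.1})$.
\end{corollary}

\section{Related Work}

The closest classical result is due to Bollob\'as~\cite{bol82}. He showed that, in almost every $r$-regular graph, each vertex is identified by the sizes of its spheres up to radius $(\frac12+\epsilon)\log_{r-1}n$. The idea of collecting a small probability factor from each of several spheres larger than $\sqrt n$ goes back to that work. It also drives the proof in~\cite{li}, and we keep it. Counting the steps that find no new node, and deducing growth when they are rare, is likewise classical; see Bollob\'as and Fernandez de la Vega~\cite{bf}.

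Mossel and Sun~\cite{ms} found, for fixed $r$ and up to an additive constant, the radius at which rooted neighborhoods determine a random regular graph. They study collisions in a breadth-first search and bound the probability of a prescribed cycle structure. Lemma~\ref{lem:poisson} is in the same spirit. Their invariant records how the cycles of a neighborhood are arranged, whereas we record only counts that DE-GNN provably sees. Isaev et al.~\cite{isaev} proved that color refinement, started from any nontrivial coloring, separates all vertices of a random regular graph of large enough degree. They allow $2\,\mathrm{diam}+3$ rounds, so their theorem covers neither the depth nor the small degrees considered here.

Several later GNN models come with guarantees on random regular graphs. Zhang and Li~\cite{zl} analyze nested GNNs through the edge configurations of~\cite{li}. Feng et al.~\cite{feng} analyze $K$-hop message passing through sphere sizes, as in~\cite{bol82}. Our contribution is to use the prescribed output as a list of fixed times. One Poisson bound then covers both the expanding and the non-expanding outcomes, and the distribution of a sphere size or of an edge configuration is never computed.

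\section{Conclusion and Discussion}

The power of DE on random regular graphs follows from two facts: the network reads the collision profile, and no profile is likely. The set $S$ enters only as the starting point of the search, so sets are no harder than single nodes. The upper bound on $r$ is needed for Eq.~\eqref{eq:simple}, while the rest of the proof uses only $r=n^{o(1)}$. We have not optimized the exponent $1.1$. We also do not treat two target sets in one graph, a variant that~\cite{li} mentions in a remark after the theorem.

\appendix
\begin{center}
{\Large\textbf{Appendix}}
\end{center}

\section{Proof for Reading the Profile --- Lemma~\ref{lem:read}}\label{app:read}

The claim is that $\Gamma(S,\bA)$ determines $t_k$ and $c_k$ for all $k<L$.

\begin{proof}
Let $Q_k$ be the set of nodes at distance exactly $k$ from $S$. By injectivity, $h_u^{(0)}$ determines the distance from $u$ to $S$. For $l\ge1$, the state $h_u^{(l)}$ determines $h_u^{(l-1)}$ and the multiset $\{h_w^{(l-1)}\}_{w\in\mathcal N_u}$. Hence it also determines the number of neighbors of $u$ in each $Q_j$.

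We recover the multisets $M_k=\{h_u^{(L-k)}\}_{u\in Q_k}$ for $k<L$ by induction. The output gives $M_0$. From $M_{k-1}$ we can list $h_w^{(L-k)}$ once for each edge $uw$ with $u\in Q_{k-1}$ and $w\in Q_k$. A node $w\in Q_k$ is listed as many times as it has neighbors in $Q_{k-1}$. This number is positive, and it can be read from $h_w^{(L-k)}$ because $L-k\ge1$. Dividing the multiplicity of each listed value by this number gives $M_k$.

Finally, $M_k$ gives $|Q_k|$, the number of edges inside $Q_k$, and the number of edges from $Q_k$ to $Q_{k+1}$. These numbers determine the profile.
\end{proof}

\section{Proof for The Poisson Bound --- Lemma~\ref{lem:poisson}}\label{app:poisson}

The claim bounds the probability of exactly $j_k=c_k-c_{k-1}$ collisions in each of the fixed time intervals $(t_{k-1},t_k]$.

\begin{proof}
Suppose that step $t\le t_m$ is made after $c\le c_m$ collisions. By Eq.~\eqref{eq:open}, given the past, it is a collision with probability
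\[
q_t-\frac{rc}{rn-2t+1}\ \in\ \Big[q_t-\frac{2c_m}{n},\ q_t\Big].
\]
Fix $J\subseteq[t_m]$ with $|J|=c_m$. By the chain rule and $1+x\le e^x$, the probability that the first $t_m$ steps are made and that their set of collision times is $J$ is at most
\[
\prod_{t\in J}q_t\prod_{t\in[t_m]\setminus J}e^{-q_t+2c_m/n}
\ \le\ e^{4pc_mt_m/n}\,e^{-(\lambda_1+\dots+\lambda_m)}\prod_{t\in J}q_t .
\]
Here we used $\sum_{t\in J}q_t\le2pc_mt_m/n$, from Eq.~\eqref{eq:q}. Now sum over the sets $J$ with $j_k$ elements in $(t_{k-1},t_k]$ for every $k$. The sum of $\prod_{t\in J}q_t$ factors over the intervals. Its $k$th factor is at most $\lambda_k^{j_k}/j_k!$, because each product over $j_k$ distinct indices occurs $j_k!$ times in the expansion of $\lambda_k^{j_k}$.
\end{proof}

\section{Proof for The Power of DE --- Theorem~\ref{thm:power}}\label{app:power}

The claim is that the two outputs agree with probability $O(n^{-1.1})$.

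\begin{proof}
\textbf{Outline:} Step 1 reduces the claim to a bound on the probability of one fixed profile. Step 2 proves this bound for profiles with many collisions, and Step 3 proves it for the rest. We assume throughout that $n$ is large.

\medskip\noindent\textbf{Step 1: Fixing the profile.} Put $\delta=\min(\epsilon,0.04)$ and $K=\lceil(\frac12+\delta)\log_{r-1}n\rceil-1$. Then $K<L$. As $r=n^{o(1)}$, we have $K\to\infty$ and $(r-1)^K=n^{1/2+\delta-o(1)}$.

Condition on $A^{(1)}$, and let $(t_k,c_k)_{k\le K}$ be its profile around $S^{(1)}$. From now on these are fixed numbers. They satisfy $t_1\le pr$ and $t_{k+1}-t_k\le(r-1)|B_k\setminus B_{k-1}|\le(r-1)(t_k-t_{k-1})$, so
\[
t_K\le pr(r-1)^K\le n^{0.55}.
\]
Let $P$ be the probability that the configuration model has this profile around $S^{(2)}$. By Lemma~\ref{lem:read} and Eq.~\eqref{eq:simple}, the outputs agree with probability at most $P/\PP(\text{simple})=O(n^{1/2}P)$. It remains to show that $P=O(n^{-1.6})$, uniformly over the profile.

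\medskip\noindent\textbf{Step 2: Many collisions.} Suppose that $c_k>1+n^{-0.1}t_k$ for some $k\le K$, and write $(t,c)=(t_k,c_k)$. Then $c\ge2$ and $t<cn^{0.1}$. Apply Lemma~\ref{lem:poisson} to the single pair $(t,c)$. The Poisson mean is at most $2pt^2/n$ by Eq.~\eqref{eq:q}, and $c!\ge(c/e)^c$. So, for a constant $C=C(p)$,
\[
P\le\Big(\frac{Ct^2}{cn}\Big)^{c}\le\big(Ctn^{-0.9}\big)^{c}.
\]
If $c\le4$, then $t\le4n^{0.1}$ and $P\le(4Cn^{-0.8})^2$. If $c\ge5$, then $t\le n^{0.55}$ gives $P\le(Cn^{-0.35})^5$. Both bounds are $O(n^{-1.6})$.

\medskip\noindent\textbf{Step 3: Few collisions.} Suppose that $c_k\le1+n^{-0.1}t_k$ for all $k\le K$. Then $c_Kt_K\le2n$, and Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:product}
P\le e^{8p}\prod_{k=1}^K\Po(\lambda_k,\,c_k-c_{k-1}).
\end{equation}
We check that the last few means are large. In the search of the fixed graph $A^{(1)}$, every stub that is open after step $t_{k-1}$ is used by step $t_k$. A collision uses at most two of these stubs, and any other step at most one. By Eq.~\eqref{eq:open},
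\[
r(p+t_{k-1}-c_{k-1})-2t_{k-1}\le(t_k-t_{k-1})+(c_k-c_{k-1}).
\]
Since $c_{k-1}\le c_k$ and $p\ge1$, it follows that
\[
(r-1)t_{k-1}\le t_k+r(c_k-1)\le(1+rn^{-0.1})\,t_k .
\]
Now $t_1\ge1$ and $(1+rn^{-0.1})^K\to1$. Hence $t_k\ge\frac12(r-1)^{k-1}$ and $t_{k-1}\le\frac23t_k$ for $1\le k\le K$. For each of the last $\lceil2/\delta\rceil$ indices $k$, Eq.~\eqref{eq:q} therefore gives
\[
\lambda_k\ge\frac{t_k^2-t_{k-1}^2}{6n}\ge\frac{t_k^2}{11n}\ge n^{2\delta-o(1)}.
\]
For $\lambda\ge1$, the probability $\Po(\lambda,j)$ is largest at $j=\lfloor\lambda\rfloor$, where it is at most $e^{-j}j^j/j!\le j^{-1/2}$ by Stirling's bound. So each of the last $\lceil2/\delta\rceil$ Poisson factors in Eq.~\eqref{eq:product} is at most $n^{-\delta+o(1)}$, and the others are at most $1$. Thus $P\le n^{-2+o(1)}=O(n^{-1.6})$.
\end{proof}

\end{document}
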